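# A Geometric Attitude Filter with the Least Possible Worst-Case Error below 90° under Energy-Bounded Gyroscope and Feature Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best attitude performance that can be guaranteed for a rigid body carrying an inertial measurement unit (IMU) and observing three or more known noncollinear features. The initial state and the motion are arbitrary. The gyroscope and feature errors have bounded energy, with known relative weights. A filter is proposed that propagates one linear equation for a symmetric $4\times4$ matrix and reports its principal eigenvector as a quaternion. Whenever any estimator can guarantee an attitude error below $90^\circ$, this filter has exactly the least possible worst-case error. The same filter is optimal at all such times and energy levels, in the transient and in the steady state, and the optimal performance function is given by a scalar variational problem. A discrete form is included. Under Gaussian feature noise and Brownian gyroscope noise, whose time-varying covariance is known only through a bound, it attains the optimal exponent of the worst-case violation probability. This last result holds for continuous funnels below $90^\circ$ on a fixed interval, in the limit of small noise and fast frames. No optimality is claimed for position or velocity.

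## I. Introduction

A vehicle that navigates with a low-cost IMU and a vision unit needs to know how large its attitude error can be. Hashim, Abouheaf, and Abido [1] approached this need with a prescribed performance function [2], or funnel, which the user selects and the error must respect. Their navigation filter on $\mathbb{SE}_2(3)$ accounts for IMU noise of unknown covariance. Its theorem takes the features to be exact, assumes that the transformed errors are bounded, and excludes a set of initial attitudes. Once the features are noisy as well, the funnel can no longer be chosen freely. One must then ask which funnels can be guaranteed, and by which filter.

For linear systems with energy-bounded errors the answer is classical: the Kalman–Bucy filter has the least worst-case error [3], [4]. Exact worst-case results are also available for differentiators [5]. Attitude is commonly estimated by complementary filters [6], invariant Kalman filters [7], and eigenvector methods based on Davenport's matrix [8], [9]; see [10] for a recent account of the geometric designs. These filters come with stability or least-squares properties.

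The closest earlier work on optimal attitude filtering follows Mortensen's minimum-energy principle [11]. It includes a near-optimal filter [12], second-order-optimal filters [13], [14], and a global construction in embedding coordinates [15]. These works seek the explanation of the data that has least energy. In a nonlinear problem, that criterion does not determine the worst-case error. On the stochastic side, [16] gives a small-noise argument for using the minimum-energy filter to delay loss of lock in scalar diffusions, and [17] derives high-probability tubes for a given observer. None of these works determines the narrowest attitude funnel or gives a finite-dimensional filter that attains it.

For known noncollinear features and arbitrary initial states and motions, the contributions are as follows.

1. The least worst-case attitude error under an energy bound is determined exactly whenever it is below $90^\circ$. The comparison includes all estimators, even those with unlimited memory and an exact accelerometer.
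2. A filter with ten scalar states attains this error. It needs no initial guess and no knowledge of the energy level or the funnel.
3. The same filter has an explicit error bound for all time under persistent errors of sufficiently small amplitude.
4. A discrete form retains the energy guarantee up to an explicit factor that tends to one as the frame period tends to zero.
5. For small Gaussian noise and fast frames, the discrete form attains the optimal violation exponent for every continuous funnel below $90^\circ$ on a fixed interval.

Two ingredients are borrowed. The measurement step is an explicit instance of Kirszbraun's extension argument [18]. Representing a nonlinear alignment flow by a linear flow is familiar from Oja's rule [19] and from phase oscillators [20]. The main new step is the sharp energy inequality of Lemmas 4 and 5.

Section II fixes notation, and Section III states the problem. Section IV constructs the optimal performance function. Section V presents the filter and proves its optimality. Section VI treats sampled measurements and Brownian noise, and Section VII concludes.

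## II. Preliminary Material

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $[x]_\times y=x\times y$. A *principal eigenvector* of a symmetric matrix is a unit eigenvector for its largest eigenvalue.

For $R_1,R_2\in\mathbb{SO}(3)$, let $\alpha=\angle(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1R_2^\top$. This is a metric. The normalized distance of [1] is
$$\|R_1R_2^\top\|_{\rm I}=\tfrac14{\rm Tr}\{\mathbf I_3-R_1R_2^\top\}=\sin^2(\alpha/2).$$

Vectors in $\mathbb R^3$ are identified with pure quaternions. A unit quaternion $q\in\mathbb S^3$ defines the rotation $\mathcal R(q)x=q\otimes x\otimes q^{-1}$. If $R_i=\mathcal R(q_i)$, then
$$|q_1^\top q_2|=\cos(\alpha/2),\qquad \|q_1q_1^\top-q_2q_2^\top\|=\sqrt2\sin(\alpha/2).\tag{1}$$
Define the $4\times4$ matrix $\Theta(\Omega)$ by $\Theta(\Omega)q=q\otimes\Omega$. It is skew-symmetric, and $\|\Theta(\Omega)q\|=\|\Omega\|\,\|q\|$. The equation $\dot R=R[\Omega]_\times$ lifts to $\dot q=\frac12\Theta(\Omega)q$.

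## III. Problem Formulation

As in [1], the navigation dynamics and measurements are
$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g,\tag{2}$$
$$\Omega_m=\Omega+n_\Omega,\qquad a_m=a+n_a,\qquad y_i=R^\top(p_i-P)+n_i,\quad i=1,\dots,n_f.\tag{3}$$
All signals are locally square integrable. A *scenario* consists of an initial state, the inputs $\Omega,a$, and the measurement errors. Given weights $\sigma>0$ and $s_i>0$, its error energy is
$$J_t=\frac12\int_0^t\Big(\frac{\|n_\Omega\|^2}{\sigma^2}+\sum_i s_i\|n_i\|^2\Big)d\tau.\tag{4}$$
The upper bounds below allow any $n_a$, while the lower bounds use $n_a=0$.

**Assumption 1.** The features $p_i$ are fixed, known, and not all on one line.

**Definition 1.** An *estimator* assigns an attitude $\hat R(t)$ to the measurements on $[0,t]$. The minimax error at time $t$ and energy $E$ is
$$\alpha^\star(t,E)=\inf_{\text{estimators}}\ \sup_{\text{scenarios with }J_t\le E}\angle(R(t),\hat R(t)).$$

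### A. Error and Measurement Setup

Let $p_c$ and $y_c$ be the averages of $p_i$ and $y_i$ with weights $s_i$. Put $r_i=p_i-p_c$, $\bar y_i=y_i-y_c$, and
$$M=\sum_i s_ir_ir_i^\top,\qquad \overline{\mathbf M}={\rm Tr}\{M\}\mathbf I_3-M.$$
Since $u^\top\overline{\mathbf M}u=\sum_i s_i\|u\times r_i\|^2$, Assumption 1 makes $\overline{\mathbf M}$ positive definite. Define
$$\mu=\lambda_{\min}(\overline{\mathbf M}),\qquad \omega=\sigma\sqrt\mu,\qquad c=\sqrt\mu/\sigma.$$
If $R_2R_1^\top$ is a rotation by $\alpha$ about the unit axis $u$, then
$$\sum_i s_i\|R_1^\top r_i-R_2^\top r_i\|^2=4\sin^2(\alpha/2)\,u^\top\overline{\mathbf M}u.\tag{5}$$

At each time, define a symmetric $4\times4$ matrix $L$ by
$$x^\top Lx=\sum_i s_i\|r_i\otimes x-x\otimes\bar y_i\|^2,\qquad x\in\mathbb R^4.$$
For unit $x$, this is Wahba's loss $\sum_i s_i\|\bar y_i-\mathcal R(x)^\top r_i\|^2$; see [8]. Let $(\ell_j,u_j)$ be orthonormal eigenpairs of $L$, and set
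$$D=\sum_{j=1}^4d_ju_ju_j^\top,\qquad d_j=\max\Big\{\nu-\frac{\ell_j}{4\mu},\,0\Big\},\tag{6}$$
where $\nu$ is the unique number for which $\sum_jd_j=1$. Thus $D$ is the Euclidean projection of $-L/(4\mu)$ onto the positive semidefinite matrices of trace one. It is a bounded continuous function of the measurements.

**Lemma 1.** *If $q$ is a quaternion of the true attitude, then*
$$2\mu\|D-qq^\top\|^2\le\sum_i s_i\|n_i\|^2.\tag{7}$$

*Proof.* Stack the vectors $\sqrt{s_i}\,\bar y_i$ into $Y$, and the vectors $\sqrt{s_i}\,\mathcal R(u_j)^\top r_i$ into $Y_j$. Then $\ell_j=\|Y-Y_j\|^2$. Orthogonal quaternions differ by a half turn, so (5) gives $\|Y_j-Y_k\|^2\ge4\mu$ for $j\ne k$. A weighted mean square is at least the weighted variance. Hence
$$4\mu(\nu-\|D\|^2)=\sum_jd_j\ell_j\ge\frac12\sum_{j,k}d_jd_k\|Y_j-Y_k\|^2\ge2\mu(1-\|D\|^2),$$
and $2\nu\ge1+\|D\|^2$. By (6), $L\succeq4\mu(\nu\mathbf I_4-D)$. Therefore
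$$q^\top Lq\ge2\mu\big(1+\|D\|^2-2q^\top Dq\big)=2\mu\|D-qq^\top\|^2.$$
Finally, $q^\top Lq=\sum_i s_i\|n_i-n_c\|^2\le\sum_i s_i\|n_i\|^2$, where $n_c$ is the weighted average of the $n_i$. ∎

## IV. Guaranteed Performance

For $t>0$ and $\xi\in[0,\pi/2]$, define
$$S_t(\xi)=\min_{\beta(t)=\xi}\ \frac12\int_0^t\Big(\frac{\dot\beta^2}{\sigma^2}+\mu\sin^2\beta\Big)d\tau.\tag{8}$$
The minimum is over absolutely continuous $\beta:[0,t]\to[0,\pi/2]$, with $\beta(0)$ free. It exists by weak compactness in $H^1$. By truncation, a minimizer may be taken with values in $[0,\xi]$. Write $\mathsf S_T$ for (8) with $\sigma=\mu=1$. Rescaling time gives $S_t=c\,\mathsf S_{\omega t}$.

**Lemma 2.** *The function $S_t(\xi)$ is jointly continuous, nondecreasing in $t$, and strictly increasing in $\xi$. With $e=\sin^2(\xi/2)$,*
$$2ce\tanh\big((1-e)\omega t\big)\le S_t(\xi)\le2ce\tanh(\omega t).\tag{9}$$
*Moreover, $S_t(\pi/2)=\mu t/2$ when $\omega t\le\pi/2$.*

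*Proof.* Restricting a path to a terminal subinterval proves monotonicity in $t$. Next write $\beta(\tau)=\xi b(\tau/t)$, where $0\le b\le1$ and $b(1)=1$. The cost becomes
$$\frac12\int_0^1\Big(\frac{\xi^2b'^2}{\sigma^2t}+\mu t\sin^2(\xi b)\Big).$$
It increases strictly with $\xi$. Near any $(t,\xi)$ with $\xi>0$, it changes by a factor tending to one, uniformly in $b$. Together with $S_t(\xi)\le\mu t\xi^2/2$, this proves continuity.

For (9), substitute $z=2\sin(\beta/2)$ and $d\vartheta=\omega\cos^2(\beta/2)\,d\tau$. The cost is then $\frac c2\int(z_\vartheta^2+z^2)\,d\vartheta$. On an interval of length $\vartheta_1$ with terminal value $2\sqrt e$, the minimum is $2ce\tanh\vartheta_1$, attained by a multiple of $\cosh\vartheta$. A path in $[0,\xi]$ has $\vartheta_1\ge(1-e)\omega t$, which gives the lower bound. The hyperbolic cosine with $\vartheta_1=\omega t$ lasts at least $t$ in the original time. Its terminal part gives the upper bound.

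For $\xi=\pi/2$, put $\psi=\pi/2-\beta$, so that $\psi(t)=0$. The cost is at least
$$\frac{\mu t}2+\frac1{2\sigma^2}\int_0^t(\dot\psi^2-\omega^2\psi^2)\,d\tau.$$
Wirtinger's inequality makes the integral nonnegative when $\omega t\le\pi/2$. The path $\psi=0$ has cost $\mu t/2$. ∎

**Definition 2.** For $0<E<S_t(\pi/2)$, the *optimal performance function* $\xi_E(t)$ is the unique solution in $(0,\pi/2)$ of $S_t(\xi)=E$.

Since $e\le1/2$, inequality (9) yields
$$\frac{E}{2c}\coth(\omega t)\le\sin^2\frac{\xi_E(t)}2\le\frac E{2c}\coth\frac{\omega t}2.\tag{10}$$
If $E<c$, then $\xi_E(t)$ is defined for all large $t$ and decreases to $\arccos(1-E/c)$.

**Lemma 3.** *Let $t>0$, $\xi\in(0,\pi/2]$, and $\eta>0$. There are two scenarios with identical measurements on $[0,t]$, both with $n_a=0$ and $J_t\le S_t(\xi)+\eta$, whose attitudes at time $t$ are $2\xi$ apart.*

*Proof.* Let $\beta$ minimize (8), and let $u$ be a unit eigenvector of $\overline{\mathbf M}$ for $\mu$. In both scenarios take $a=0$ and
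$$P(\tau)=p_c+lu+\tfrac12g\tau^2,\qquad u_l(\tau)=\frac{P(\tau)-p_c}{\|P(\tau)-p_c\|}.$$
As $l\to\infty$, $u_l\to u$ in $C^1$ on bounded intervals. Set $R_\pm=\exp(\pm\beta[u_l]_\times)$. These attitudes are $2\beta$ apart, and their angular velocities satisfy $\Omega_\pm\to\pm\dot\beta u$ in $L^2$. Both rotations fix $p_c-P$.

Use the averages of the two error-free signals as the common measurements. The errors are
$$n_\Omega=\mp\tfrac12(\Omega_+-\Omega_-),\qquad n_i=\mp\tfrac12(R_+-R_-)^\top r_i.$$
By (5), $\sum_i s_i\|n_i\|^2=\sin^2\beta\;u_l^\top\overline{\mathbf M}u_l$. Thus both energies tend to $S_t(\xi)$. ∎

**Remark 1.** The distant free fall serves only to make the accelerometer uninformative. Against estimators that use the gyroscope and features alone, one may take $P=p_c$ and $R_\pm=\exp(\pm\beta[u]_\times)R_0(\tau)$, for any rotational motion $R_0$. If $u$ is vertical, this hovering pair also has equal accelerometer outputs. On other restricted classes of motion, the accelerometer may improve the guarantee.

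## V. Nonlinear Attitude Filter

With $D$ computed from (6), consider the filter
$$\boxed{\ \begin{aligned}&\dot H=AH+HA^\top,\qquad A=\tfrac12\Theta(\Omega_m)+\omega D,\qquad H(0)=\mathbf I_4,\\&\hat R=\mathcal R(\hat q),\qquad \hat q\text{ any principal eigenvector of }H.\end{aligned}\ }\tag{11}$$
The equation is linear in $H$, so its solution exists for all time. Rescaling $H$ by a positive number does not change the estimate. Write $\alpha(t)=\angle(R(t),\hat R(t))$.

**Theorem 1.** *Consider (2)–(4) under Assumption 1. Let $t>0$ and $E>0$.*

1. *If $E<S_t(\pi/2)$, the filter (11) satisfies $\alpha(t)\le\xi_E(t)$ in every scenario with $J_t\le E$, and*
$$\alpha^\star(t,E)=\xi_E(t).$$
2. *If $E\ge S_t(\pi/2)$, then $\alpha^\star(t,E)\ge\pi/2$.*
3. *If $E>\mu t/2$, then $\alpha^\star(t,E)=\pi$.*

The proof rests on two lemmas about a normalized problem. In both, $q:[0,T]\to\mathbb S^3$ is any path of class $H^1$, and $D$ is any bounded measurable symmetric matrix function. Put
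$$\mathcal E=2\|q'\|^2+\|D-qq^\top\|^2.$$

**Lemma 4.** *Let $v,w$ be unit solutions of $x'=Dx-(x^\top Dx)x$ with $v\ne\pm w$. Define*
$$\gamma=v^\top w,\qquad\kappa=\sqrt{1-\gamma^2},\qquad F=1-(v^\top q)^2-(w^\top q)^2,$$
$$\rho=\frac{2(v^\top q)(w^\top q)-\gamma\big((v^\top q)^2+(w^\top q)^2\big)}{\kappa}.$$
*At almost every time, for all $\lambda\in\mathbb R$,*
$$F'-\lambda\rho'\le\mathcal E+\tfrac12\big(\lambda^2(1-\rho^2)-\rho^2\big).\tag{12}$$

*Proof.* Introduce the orthonormal vectors
$$e_1=\frac{v+w}{\|v+w\|},\qquad e_2=\frac{v-w}{\|v-w\|}.$$
The subscript $\perp$ denotes projection onto their orthogonal complement. Write $q=x_1e_1+x_2e_2+q_\perp$ and
$$N=x_1^2+x_2^2,\qquad\Delta=x_1^2-x_2^2,\qquad C=\|q_\perp\|^2=1-N.$$
Since $v,w=\sqrt{(1+\gamma)/2}\,e_1\pm\sqrt{(1-\gamma)/2}\,e_2$, one has $F=1-N-\gamma\Delta$ and $\rho=\kappa\Delta$. With $D_{ij}=e_i^\top De_j$, the equations for $v,w$ give
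$$\gamma'=\kappa^2(D_{11}-D_{22}),\qquad e_1'=\gamma D_{12}e_2+(De_1)_\perp,\qquad e_2'=-\gamma D_{12}e_1+(De_2)_\perp.$$

Fix $\lambda$ and put $m=\gamma+\lambda\kappa$ and $\chi=\kappa-\lambda\gamma$. Then
$$m^2+\chi^2=1+\lambda^2,\qquad 1-m\gamma=\kappa\chi,\qquad 1-2m\gamma+m^2=\kappa^2(1+\lambda^2).\tag{13}$$
Also $m'=(1-m\gamma)(D_{11}-D_{22})$ and $F-\lambda\rho=1-(1+m)x_1^2-(1-m)x_2^2$. Define $\zeta=(1+m)x_1e_1+(1-m)x_2e_2$, so that
$$\zeta^\top q=N+m\Delta,\qquad\|\zeta\|^2=(1+m^2)N+2m\Delta.$$
Differentiation gives
$$F'-\lambda\rho'=-\Delta(1-m\gamma)(D_{11}-D_{22})-4m\gamma x_1x_2D_{12}-2\zeta^\top Dq_\perp-2\zeta^\top q'.\tag{14}$$

Write $D=qq^\top+Z$ and use $4x_1^2x_2^2=N^2-\Delta^2$. The term $qq^\top$ contributes to (14) the amount
$$G_0=-\Delta^2(1-m\gamma)-m\gamma(N^2-\Delta^2)-2C(N+m\Delta).$$
Let $b^2=\|(Ze_1)_\perp\|^2+\|(Ze_2)_\perp\|^2$. Young's inequality and $q^\top q'=0$ bound the remaining terms:
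$$\begin{aligned}
-\Delta(1-m\gamma)(Z_{11}-Z_{22})&\le\tfrac12(Z_{11}-Z_{22})^2+\tfrac12\Delta^2(1-m\gamma)^2,\\
-4m\gamma x_1x_2Z_{12}&\le2Z_{12}^2+\tfrac12m^2\gamma^2(N^2-\Delta^2),\\
-2\zeta^\top Zq_\perp&\le2b^2+\tfrac12C\|\zeta\|^2,\\
-2\zeta^\top q'&\le2\|q'\|^2+\tfrac12\big(\|\zeta\|^2-(\zeta^\top q)^2\big).
\end{aligned}$$
The first terms on the right sum to at most $\|Z\|^2+2\|q'\|^2=\mathcal E$.

Let $G$ be $G_0$ plus the four second terms. In $2G$, the terms linear in $\Delta$ have coefficient $m(-4C+2+2C-2N)=0$. Collecting the others gives
$$2G=-\Delta^2(1-2m\gamma+m^2)+N^2\big((1-m\gamma)^2+m^2-1\big)+2CN(m^2-1).$$
By (13) and $N^2+2CN=1-C^2$,
$$2G=\lambda^2(1-\rho^2)-\rho^2-\lambda^2C^2-\chi^2(\gamma^2N^2+2CN).$$
The last two terms are nonpositive, which proves (12). ∎

**Lemma 5.** *Let $H'=DH+HD$ with $H(0)=\mathbf I_4$, and let $\xi\in(0,\pi/2)$. If $\int_0^T\mathcal E<\mathsf S_T(\xi)$, then every principal eigenvector $v_0$ of $H(T)$ satisfies $|v_0^\top q(T)|>\cos(\xi/2)$.*

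*Proof. Step 1: an eigenvector on the boundary costs at least $\mathsf S_T(\xi)$.* Suppose a unit eigenvector $v_0$ of $H(T)$ has $v_0^\top q(T)=\cos(\xi/2)$. Choose a unit vector $w_0\perp v_0$ such that
$$q(T)=\cos(\xi/2)\,v_0+\sin(\xi/2)\,w_0.$$
Let $\Phi$ be the transition matrix of $x'=Dx$, so that $H(T)=\Phi(T,0)\Phi(T,0)^\top$. Let $v(r)$ and $w(r)$ be the normalizations of $\Phi(T,T-r)^\top v_0$ and $\Phi(T,T-r)^\top w_0$. They are linearly independent. Because $D$ is symmetric, they satisfy the hypothesis of Lemma 4 for the reversed signals $D(T-r)$ and $q(T-r)$. Reversal preserves the energy.

At $r=0$, one has $F=0$ and $\rho=\sin\xi$. At $r=T$, the vectors $v,w$ are orthogonal, because $v_0^\top H(T)w_0=0$. Bessel's inequality gives $F(T)\ge0$.

Define the $H^1$ path
$$\beta=\arcsin\big(\min\{\max\{\rho,0\},\sin\xi\}\big).$$
It satisfies $\beta(0)=\xi$ and $\sin^2\beta\le\rho^2$. Where $0<\rho<\sin\xi$, apply (12) with $\lambda=-\rho'/(1-\rho^2)$. Elsewhere $\beta'=0$ almost everywhere, and we take $\lambda=0$. In both cases,
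$$\mathcal E\ge F'+\tfrac12(\beta'^2+\sin^2\beta).$$
The reversal of $\beta$ is admissible in (8). Integration therefore gives $\int_0^T\mathcal E\ge\mathsf S_T(\xi)$.

*Step 2: removal of the errors by a homotopy.* Put $Z=D-qq^\top$ and $B=q'q^\top-qq'^\top$. The matrix $B$ is skew-symmetric, has operator norm $\|q'\|$, and satisfies $Bq=q'$. For $\theta\in[0,1]$, define
$$q_\theta'=\theta Bq_\theta,\qquad q_\theta(0)=q(0),\qquad D_\theta=q_\theta q_\theta^\top+\theta Z,$$
and let $H_\theta$ be the corresponding matrix. Both $H_\theta(T)$ and $q_\theta(T)$ are continuous in $\theta$, and the energy is at most $\theta^2\int_0^T\mathcal E$. By Step 1, no principal eigenvector $x$ of $H_\theta(T)$ has $|x^\top q_\theta(T)|=\cos(\xi/2)$.

Let $\mathcal T_+$ be the set of $\theta$ for which some principal eigenvector has $|x^\top q_\theta(T)|\ge\cos(\xi/2)$. Define $\mathcal T_-$ with the opposite inequality. These sets are closed and cover $[0,1]$. They are disjoint, because the principal eigenvectors of a matrix form a connected set modulo sign.

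At $\theta=0$, $H_0(T)=\exp(2Tq(0)q(0)^\top)$, so $0\in\mathcal T_+$. By connectedness of $[0,1]$, the set $\mathcal T_-$ is empty. The case $\theta=1$ is the claim. ∎

*Proof of Theorem 1.* Let $q$ be the true quaternion. Let the orthogonal matrix $U$ solve $\dot U=\frac12\Theta(\Omega_m)U$ with $U(0)=\mathbf I_4$, and put
$$\tilde q=U^\top q,\qquad\tilde D=U^\top DU,\qquad\tilde H=U^\top HU.\tag{15}$$
Then $\|\dot{\tilde q}\|=\|n_\Omega\|/2$ and $\dot{\tilde H}=\omega(\tilde D\tilde H+\tilde H\tilde D)$. By Lemma 1,
$$J_t\ge\int_0^t\Big(\frac{2\|\dot{\tilde q}\|^2}{\sigma^2}+\mu\|\tilde D-\tilde q\tilde q^\top\|^2\Big)d\tau=c\int_0^{\omega t}\mathcal E,\tag{16}$$
where the last integral uses the time $\omega\tau$. Lemma 5 and (1) show that $J_t<S_t(\xi)$ implies $\alpha(t)<\xi$. Letting $\xi\downarrow\xi_E(t)$ proves the guarantee in part 1.

Conversely, suppose $S_t(\xi)<E$. Lemma 3 supplies two admissible scenarios with the same measurements and attitudes $2\xi$ apart. Every estimator errs by at least $\xi$ in one of them. Taking the supremum over such $\xi$ completes parts 1 and 2.

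For part 3, use $P$ and $u_l$ from Lemma 3, and the attitudes $R_b=\exp(b[u_l]_\times)$ with constant $b\in[0,2\pi]$. Give all these scenarios the measurements
$$\Omega_m=0,\qquad a_m=0,\qquad y_i=u_lu_l^\top r_i+p_c-P.$$
Then $\|n_i\|=\|u_l\times r_i\|$, and $n_\Omega\to0$ uniformly as $l\to\infty$. The energies thus tend to $\mu t/2<E$, uniformly in $b$. At time $t$, the quaternions of these attitudes fill a great circle. Any estimated quaternion is orthogonal to one of them, and its error in that scenario is $\pi$. ∎

**Corollary 1.** *Let Assumption 1 hold, and let the total error energy be at most $E>0$.*

1. *Let a funnel $\xi(t)\in(0,\pi/2)$ be prescribed on any set of positive times. Some estimator guarantees an error of at most $\xi(t)$ on that set if and only if $S_t(\xi(t))\ge E$ throughout it. In that case the filter (11) does so.*
2. *If $E<\pi c/4$, the filter (11) is minimax at every time $t>0$ other than possibly $t=2E/\mu$.*

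*Proof.* The scenarios in the lower bounds can be continued without errors after time $t$. Part 1 therefore follows from Theorem 1. For part 2, the minimax error is $\pi$ when $t<2E/\mu$. When $t>2E/\mu$, Lemma 2 gives $S_t(\pi/2)\ge\min\{\mu t/2,\pi c/4\}>E$. ∎

**Example.** Take $\sigma=0.1$, $\mu=100$, and $E=1$, with time in seconds. Before $t=0.02$, no estimator can guarantee less than $180^\circ$. By (9), the optimal guarantee lies between $25.8^\circ$ and $26.7^\circ$ at $t=0.1$, is about $9.3^\circ$ at $t=1$, and tends to about $8.1^\circ$.

Persistent errors have unbounded energy. The next result covers them, without a claim of optimality.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\|n_\Omega\|\le\bar n_\Omega$ and $\sum_i s_i\|n_i\|^2\le\bar n_y^2$ at all times, and that*
$$\eta=\bar n_\Omega/\omega+\bar n_y/\sqrt\mu<1.$$
*Then the filter (11) satisfies $\alpha(t)\le\arcsin\eta$ for all $t>0$, from every initial state.*

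*Proof.* Use the variables (15) and the time $\omega\tau$, and drop the tildes. Let $x'=Dx$ with $x\neq0$, and let $\varphi/2$ be the angle between $x$ and $q$. For orthonormal $v,w$, Lemma 1 gives
$$|v^\top(D-qq^\top)w|\le\|D-qq^\top\|/\sqrt2\le\bar n_y/(2\sqrt\mu).$$
Also $\|q'\|\le\bar n_\Omega/(2\omega)$. Hence $\varphi'\le-\sin\varphi+\eta$ whenever $0<\varphi<\pi$. The same inequality holds for the reversed signals.

Fix $\xi\in(\arcsin\eta,\pi/2)$ and $T=\omega t$. Consider the cones $\mathcal K_r=\{x:x^\top q(r)\ge\|x\|\cos(\xi/2)\}$. The matrix $\Phi(T,0)$ maps $\mathcal K_0\setminus\{0\}$ into the interior of $\mathcal K_T$. Its transpose maps $\mathcal K_T\setminus\{0\}$ into the interior of $\mathcal K_0$. Thus $H(T)$ maps $\mathcal K_T\setminus\{0\}$ into the interior of $\mathcal K_T$.

By the Perron–Frobenius theorem for proper cones [21, Ch. 1], the spectral radius of such a matrix is a simple eigenvalue with an eigenvector inside the cone. Therefore $\alpha(t)<\xi$. Let $\xi\downarrow\arcsin\eta$. ∎

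**Remark 2.** If $H(0)$ had rank one, (11) would reduce to
$$\dot{\hat q}=\tfrac12\Theta(\Omega_m)\hat q+\omega(\mathbf I_4-\hat q\hat q^\top)D\hat q.$$
For $D$ of rank one, this is the passive complementary filter of [6]. Starting from $\mathbf I_4$ propagates all initial guesses together. The update also differs from REQUEST [9], which adds each new measurement matrix to a faded sum: in (11) the measurements act by multiplication.

**Remark 3.** The upper bounds use the features only through (7). They remain valid when the visible features and their weights vary with time, provided $\overline{\mathbf M}(t)\succeq\mu\mathbf I_3$.

**Remark 4.** A linear position and velocity observer can be driven by $p_c-\hat Ry_c$ and $\hat Ra_m+g$ to complete an estimate on $\mathbb{SE}_2(3)$. These signals differ from $P$ and $\dot V$ by at most $2\sin(\alpha/2)\|p_c-P\|+\|n_c\|$ and $2\sin(\alpha/2)\|a\|+\|n_a\|$, respectively.

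## VI. Sampled Measurements and Stochastic Results

Suppose the features are measured only at the times $t_k=kh$, with errors $n_{i,k}$.

> **Algorithm 1: Discrete attitude filter**
>
> Set $H_0=\mathbf I_4$. For $k=1,2,\dots$:
>
> 1. Integrate the gyroscope over $[t_{k-1},t_k]$ to obtain $U_k=U(t_k)U(t_{k-1})^\top$.
> 2. Compute $D_k$ from frame $k$ by (6).
> 3. Set $H_k=e^{\omega hD_k}U_kH_{k-1}U_k^\top e^{\omega hD_k}$, and divide it by its trace.
> 4. Output $\hat R_k=\mathcal R(\hat q_k)$, where $\hat q_k$ is a principal eigenvector of $H_k$.

Each frame requires two symmetric $4\times4$ eigendecompositions. Put $\alpha_k=\angle(R(t_k),\hat R_k)$. Let $\delta_k$ be the angle between $\mathcal R(\tilde q(t_{k-1}))$ and $\mathcal R(\tilde q(t_k))$. This is the gyroscope integration error over one interval. Define
$$J_k^h=\sum_{j=1}^k\Big(\frac{\delta_j^2}{2\sigma^2h}+\frac h2\sum_i s_i\|n_{i,j}\|^2\Big),\qquad\Gamma_h=\Big(1+\frac{\omega h}{\sqrt3}\Big)^2.$$

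**Theorem 3.** *Let Assumption 1 hold and $\xi\in(0,\pi/2)$. If $\Gamma_hJ_k^h<S_{t_k}(\xi)$, then Algorithm 1 satisfies $\alpha_k<\xi$.*

*Proof.* In the variables (15), the algorithm agrees up to scale with the continuous equation in which $\tilde D=\tilde D_j$ on $(t_{j-1},t_j]$. Choose signs for the points $\tilde q_j=\pm\tilde q(t_j)$ successively, so that consecutive points are joined by arcs of length $\delta_j/2$. Let $\bar q$ traverse these arcs at constant speed. Then
$$\int_{t_{j-1}}^{t_j}\frac{2\|\dot{\bar q}\|^2}{\sigma^2}\,d\tau=\frac{\delta_j^2}{2\sigma^2h}.$$
By (1),
$$\mu\int_{t_{j-1}}^{t_j}\|\bar q\bar q^\top-\tilde q_j\tilde q_j^\top\|^2d\tau\le\frac{\mu h\delta_j^2}6=\frac{\omega^2h^2}3\cdot\frac{\delta_j^2}{2\sigma^2h}.$$
Lemma 1 at the frame times and Minkowski's inequality now bound the integral in (16), evaluated along $\bar q$, by $\Gamma_hJ_k^h$. Apply Lemma 5 to $\bar q$. ∎

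Now let the motion be arbitrary and deterministic, and let the gyroscope deliver the increments
$$\Omega\,dt+\varepsilon\mathcal Q(t)\,dW,\qquad\mathcal Q\mathcal Q^\top\preceq\sigma^2\mathbf I_3.$$
Here $W$ is a standard Brownian motion, and $\mathcal Q$ is an unknown deterministic measurable matrix function. The equation for $U$ is understood in the Stratonovich sense. The feature errors $n_{i,k}\sim\mathcal N(0,\varepsilon^2(s_ih)^{-1}\mathbf I_3)$ are independent of one another and of $W$. Competing estimators may use an exact accelerometer.

Fix $0<T_0<T$ and a continuous funnel $\xi:[T_0,T]\to(0,\pi/2)$. The *risk* of a measurable estimator is
$$\sup\ \mathbb P\{\alpha_k>\xi(t_k)\text{ for some }t_k\in[T_0,T]\},$$
where the supremum is over initial states, motions, and $\mathcal Q$. Let $p_{\rm alg}$ be the risk of Algorithm 1, and let $p^\star$ be the infimum of the risk over all estimators. Put
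$$\mathcal I=\min_{t\in[T_0,T]}S_t(\xi(t)).$$

**Theorem 4.** *In this noise model and under Assumption 1, for all $\varepsilon,h>0$ and $\theta\in(0,1)$,*
$$p_{\rm alg}\le(1-\theta)^{-3(n_f+1)T/(2h)}\exp\Big(-\frac{\theta\,\mathcal I}{\Gamma_h\varepsilon^2}\Big).\tag{17}$$
*If $h\to0$ and $\varepsilon^2/h\to0$, then*
$$\lim\varepsilon^2\ln p_{\rm alg}=\lim\varepsilon^2\ln p^\star=-\mathcal I.\tag{18}$$

*Proof.* Let $K=\lfloor T/h\rfloor$. By Theorem 3, a violation implies $\Gamma_hJ_K^h\ge\mathcal I$. Each feature term of $J_K^h/\varepsilon^2$ is half a chi-square variable with three degrees of freedom. Its moment generating function at $\theta$ is $(1-\theta)^{-3/2}$. By Appendix A, each gyroscope term obeys the same bound conditionally on the past. Markov's inequality gives (17). Taking the stated limit and then $\theta\uparrow1$ gives $\limsup\varepsilon^2\ln p_{\rm alg}\le-\mathcal I$.

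For the converse, let $t_*$ attain $\mathcal I$. Choose $\xi'\in(\xi(t_*),\pi/2)$ and $\eta>0$. Take the two motions of Lemma 3 for $(t_*,\xi',\eta)$, keep $\beta$ constant after $t_*$, and set $\mathcal Q=\sigma\mathbf I_3$. For small $h$, there is a frame $t_k\in[T_0,T]$ within $h$ of $t_*$, and at this frame the attitudes are more than $2\xi(t_k)$ apart. An estimate within the tolerance therefore identifies the motion.

The two laws of the data on $[0,t_k]$ are Gaussian with the same covariance. Their Cameron–Martin distance is $2\sqrt{2\mathcal I_h}/\varepsilon$, where
$$\mathcal I_h=\frac1{8\sigma^2}\int_0^{t_k}\|\Omega_+-\Omega_-\|^2d\tau+\frac h8\sum_{j=1}^k\sum_i s_i\|(R_+(t_j)-R_-(t_j))^\top r_i\|^2.$$
By the Neyman–Pearson lemma, every test errs under one of the two laws with probability at least $\mathbb P\{\mathcal N(0,1)>\sqrt{2\mathcal I_h}/\varepsilon\}$. As $h\to0$, $\mathcal I_h$ tends to the energy in Lemma 3. Hence
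$$\liminf\varepsilon^2\ln p^\star\ge-S_{t_*}(\xi')-\eta.$$
Let $\eta\downarrow0$ and $\xi'\downarrow\xi(t_*)$. Since $p^\star\le p_{\rm alg}$, this proves (18). ∎

## VII. Conclusion

For energy-bounded gyroscope and feature errors, this paper has characterized all attitude funnels below $90^\circ$ that can be guaranteed over arbitrary initial states and motions. One filter, with ten states and a constant gain, guarantees every such funnel. The feature geometry enters the optimal performance function only through the smallest eigenvalue of $\overline{\mathbf M}$. For small Gaussian noise and fast frames, the same function gives the optimal violation exponent on a fixed interval, and the discrete filter attains it.

The stochastic result does not determine the prefactor of the violation probability. Minimax errors between $90^\circ$ and $180^\circ$, gyroscope bias estimation, and optimal position and velocity funnels are not settled here. No experiments are reported.

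## Appendix A: Exponential Moment of the Gyroscope Error

We show that, for $\theta\in(0,1)$,
$$\mathbb E\Big[\exp\Big(\frac{\theta\delta_k^2}{2\sigma^2\varepsilon^2h}\Big)\,\Big|\,W(\tau),\ \tau\le t_{k-1}\Big]\le(1-\theta)^{-3/2}.\tag{19}$$
The quaternion $\tilde q$ satisfies $d\tilde q=-\frac\varepsilon2(R\mathcal Q\circ dW)\otimes\tilde q$. Double all lengths on $\mathbb S^3$, and let $d$ be the distance from $\tilde q(t_{k-1})$. Up to the value $\pi$, this distance is the rotation angle. The integral curves of the noise fields are great circles. The generator is therefore $\frac12\varepsilon^2{\rm Tr}\{\Xi\,{\rm Hess}\}$ for some $0\preceq\Xi\preceq\sigma^2\mathbf I_3$. The eigenvalues of ${\rm Hess}(d^2/2)$ are $1$ and $(d/2)\cot(d/2)\le1$.

Measure the time $\tau\in[0,h]$ from $t_{k-1}$, and set
$$b=1-\theta+\frac{\theta\tau}h,\qquad\Lambda=\frac\theta{\sigma^2\varepsilon^2hb},\qquad f=b^{-3/2}e^{\Lambda d^2/2}.$$
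Then ${\rm Hess}\,f\preceq f(\Lambda\mathbf I_3+\Lambda^2d^2\,\nabla d\,\nabla d^\top)$. The generator applied to $f$ is at most
$$\tfrac12\sigma^2\varepsilon^2(3\Lambda+\Lambda^2d^2)f=-\partial_\tau f.$$
Stop the process when $d$ reaches $\pi$ or $\tau$ reaches $h$. The stopped $f$ is a bounded supermartingale with initial value $(1-\theta)^{-3/2}$. At the stopping time, $b\le1$ and $d\ge\delta_k$. This proves (19).
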